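# Sharp Thresholds for Condensing Nearest Neighbor Domain Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nearest neighbor one-class rule accepts an object when at least $k$ of the $n$ training objects lie within distance $\theta$ of it. This work determines how far the rule can be condensed, in Euclidean spaces of unrestricted dimension, when the radius is allowed a slack factor $c$. Up to logarithmic factors, the smallest description consistent with the training set has worst-case size $n$ for $c\le\sqrt{2+\sqrt2}$, size $n/\sqrt k$ for $\sqrt{2+\sqrt2}<c\le\sqrt5$, and size $n/k$ for $c>\sqrt5$. The lower bounds hold for every sample compression scheme. If unseen objects must also be classified correctly, the middle regime disappears and the size falls from $n$ to $n/k$ at $\sqrt5$. The corresponding threshold for randomized descriptions is determined in every normed space, where it equals a packing constant of the unit ball.

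**Index Terms**—One-class classification, distance-based outliers, data set condensation, sample compression, discrepancy.

## 1 Introduction

A one-class classifier is trained on normal examples and must recognize objects that do not resemble them. A standard choice declares an object normal if its $k$-th nearest training object is within distance $\theta$. This is the distance-based outlier definition of Knorr and Ng [3]. The rule needs no model of the data, but it stores the entire training set.

Several ways to reduce the storage have been studied. Following Hart's condensed rule [4], Angiulli introduced consistent subsets for this classifier [2], and later the Prototype-based Domain Description (PDD) rule [1], which replaces the data by a union of balls. He proved that a smallest PDD consistent subset is hard to approximate, and observed experimentally that the computed subsets shrink as $k$ grows. Those results do not say how small a description can be. This size governs both the response time and the generalization bounds obtained from sample compression [5].

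Size bounds for two-class condensation are known in spaces of bounded doubling dimension [6], and small representations have been studied for the root mean square distance to the $k$ nearest neighbors [8]. The closest work is that of Har-Peled and Kumar [7]. They approximate the $k$-th nearest neighbor distance in $\mathbb R^d$ within $1+\varepsilon$ in space $O(\varepsilon^{-d-1}n/k)$, and within a factor $5$ by $n/k$ weighted points in any dimension. They also show that sampling suffices if $k$ itself may be approximated. For the related problem of counting points in a ball with slack in the radius, Kalavas and Psarros [9] give a high-dimensional data structure of near-linear size.

Here $k$ is kept exact and the dimension is unrestricted. The contributions are the following.

- The optimal size of a description consistent with a Euclidean training set is determined, up to logarithmic factors, for every fixed slack. There are exactly three regimes.
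- The PDD rule is shown to be larger than optimal by a factor of about $\sqrt k$ in two ranges of the slack. Two new constructions attain the optimum.
- In every normed space, the threshold factor for estimating the $k$-th nearest neighbor distance from $O(n/k)$ training objects is identified. Below it, no condensation beyond a constant factor is possible in the worst case. Among infinite-dimensional spaces, Hilbert space attains the smallest threshold, $\sqrt5$.

Section 2 gives the definitions and states the results. Section 3 proves the lower bounds. Sections 4 and 5 present the two constructions. Section 6 treats unseen objects and general norms, and Section 7 concludes.

## 2 Consistent Descriptions

Let $D$ be a multiset of $n$ objects in a real normed space. Counts and subsets of $D$ respect multiplicity. Write $B(y,r)$ for the closed ball, and $r_k(y)$ for the least $r$ such that $B(y,r)$ contains at least $k$ objects of $D$. As in [1], a training object counts as its own neighbor.

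Given $\theta>0$ and $c\ge1$, a point $y$ is an *inlier* if $r_k(y)\le\theta$, and a *$c$-outlier* if $r_k(y)>c\theta$. By scaling, $\theta=1$ unless stated otherwise. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$. Constants may depend on $c$. In the Euclidean statements they never depend on the dimension.

*Definition 2.1:* A *description* of $D$ consists of a set of objects of $D$, called *prototypes*, and a bit string. Its *size* is the number of prototypes plus the number of bits. A *scheme* is any rule that turns descriptions into functions on the space. It may depend on the space and on $n,k,\theta,c$, but not on $D$.

This is sample compression with side information [5]. Once a linear order of the space is fixed, the bits can refer to prototypes by rank. A structure made of $s$ training objects and polynomially bounded integers therefore has size $O(s\log n)$.

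### 2.1 Consistency with the training set

*Definition 2.2:* A description is *$c$-consistent* if its classifier accepts every inlier of $D$ and rejects every $c$-outlier of $D$. Let $S(n,k,c)$ be the least $s$ such that every Euclidean space has a scheme in which every data set of $n$ objects has a $c$-consistent description of size at most $s$.

*Theorem 2.3:* For fixed $c\ge1$ and $2\le k\le n/2$,

$$
S(n,k,c)=\begin{cases}
\Theta(n), & 1\le c\le\sqrt{2+\sqrt2},\\[2pt]
\tilde\Theta(n/\sqrt k), & \sqrt{2+\sqrt2}<c\le\sqrt5,\\[2pt]
\tilde\Theta(n/k), & c>\sqrt5 .
\end{cases}
$$

The lower bounds hold without logarithmic loss.

The statistical tests discussed in [1], [3] take $k$ proportional to $n$. In that case the three sizes are linear in $n$, about $\sqrt n$, and polylogarithmic.

### 2.2 Correctness on unseen objects

A description *$c$-estimates* $r_k$ at $y$ if it returns a value in $[r_k(y),c\,r_k(y)]$. Such a value separates inliers from $c$-outliers for all $\theta$ at once.

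*Definition 2.4:* A *spider* with $m$ legs and spread $s$ consists of points $x_1,y_1,\dots,x_m,y_m$ such that

$$\|y_i\|\le1,\qquad \|x_i-y_i\|\le1,\qquad \|x_i-y_j\|>s\quad(i\ne j).$$

For a nonzero normed space $\mathcal X$, let $\sigma(\mathcal X)\in[1,3]$ be the supremum of the spreads for which $\mathcal X$ contains spiders with arbitrarily many legs.

*Theorem 2.5:* Fix $\mathcal X$ and $c\ge1$, and let $k\le n/2$.

1. If $c>\sigma(\mathcal X)$, there is a scheme in which every $D$ has a random description, with $O(n/k)$ prototypes and $O((n/k)\log n)$ bits, that $c$-estimates $r_k$ at each given point with probability at least $2/3$. The constants depend only on $\mathcal X$ and $c$.
2. If $c<\sigma(\mathcal X)$, this guarantee requires size $\Omega(n)$ in every scheme.
3. In Euclidean spaces of unrestricted dimension, size $\Omega(n)$ is required for $c\le\sqrt5$. For $c>\sqrt5$, a single description of size $\tilde O(n/k)$ $c$-estimates $r_k$ at all points simultaneously.

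## 3 Lower Bound Analysis

*Lemma 3.1:* Let $y_1,\dots,y_V$ be test points, and fix a set of at most $4V$ locations. Suppose that for each $J\subseteq\{1,\dots,V\}$ there is a data set $D_J$, supported on these locations, for which $y_i$ is an inlier if $i\in J$ and a $c$-outlier otherwise. If every $D_J$ has a description of size at most $s$ that is correct on at least two thirds of the test points, then $s=\Omega(V)$.

**Proof.** One description serves at most $\sum_{i\le V/3}\binom Vi\le2^{12V/13}$ sets $J$. Hence at least $2^{V/13}$ descriptions are needed, and in particular $s\ge1$. For $s\le V$ there are at most $2^{s+1}(4eV/s)^s$ descriptions of size at most $s$. Comparing the two numbers gives $s=\Omega(V)$. □

**Proof of the lower bounds in Theorem 2.3.** Each *block* below has $m$ test points, at most $3m$ locations, and at most $2k$ objects. Its test points belong to the data set for every $J$. Place $\lfloor n/2k\rfloor$ blocks far apart, and put the remaining objects at one remote location. Lemma 3.1 then gives the bound $\Omega(mn/k)$.

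(Any $c$) Use one location, holding either $k$ objects or one. Here $m=1$. This also settles all three cases when $k\le3$, so assume $k\ge4$.

($c\le\sqrt{2+\sqrt2}$) Let $m=k-1$. Let $y_1,\dots,y_m$ form a regular simplex of side $1$ centered at the origin. Its circumradius $\rho$ is less than $1/\sqrt2$. Put $x_i=y_i+y_i/\rho$, and include $x_i$ exactly when $i\in J$. For $i\neq j$ one has $\langle y_i,y_i-y_j\rangle=1/2$, so

$$\|x_i-y_j\|^2=2+1/\rho>2+\sqrt2 .$$

If $i\in J$, then $B(y_i,1)$ contains $k$ objects. Otherwise $B(y_i,c)$ contains only $k-1$.

($c\le\sqrt5$) Let $m=\lfloor\sqrt k\rfloor$. Let $y_1,\dots,y_m$ be unit vectors forming a regular simplex centered at the origin, and put $x_i=2y_i$. Then

$$\|x_i-y_j\|^2=5+4/(m-1)>5\qquad(i\ne j).\tag{1}$$

Include every $y_i$, $k-m-1$ copies of the origin, and $m$ copies of $x_i$ for each $i\in J$. If $i\in J$, then $B(y_i,1)$ contains $1+(k-m-1)+m=k$ objects. Otherwise $B(y_i,c)$ contains at most $m+(k-m-1)<k$. □

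**Proof of the lower bounds in Theorem 2.5.** Take a spider of spread $c$ with $V=n-k+1$ legs. In the Euclidean case, (1) provides one for every $c\le\sqrt5$. Let $D_J$ consist of $k-1$ copies of the origin, the points $x_i$ with $i\in J$, and remote objects. Then $r_k(y_i)\le1$ for $i\in J$, and $r_k(y_i)>c$ otherwise. Comparing a $c$-estimate with $c$ distinguishes the two cases. By averaging, some outcome of the random description is correct on at least two thirds of the $y_i$, so Lemma 3.1 applies. □

### 3.1 Relationship with the PDD rule

With slack $c$, the PDD rule accepts $y$ if some prototype $p\in D$ satisfies $\|y-p\|+r_k(p)\le c$. Since $r_k$ is $1$-Lipschitz, it never accepts a $c$-outlier.

For $c>1+\sqrt2$, a packing argument shows that it needs only $O(n/k)$ prototypes. Take a maximal set of inliers of $D$ with mutual distances greater than $c-1$. This set is $c$-consistent. A unit ball contains $O(1)$ of its members, because points in a unit ball have mean squared distance at most $2$. Each member has at least $k$ objects within distance $1$, and double counting gives the bound.

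For smaller slack the rule can be far from optimal.

- For $c<2$, distant regular simplices with $k$ vertices and side $1$ force every vertex to be a prototype.
- For $c\le1+\sqrt2$, take the last block above with all $x_i$ present. The $y_i$ have $r_k=1$ and are more than $\sqrt2$ apart. All other objects have $r_k\ge2$ and are at distance at least $1$ from each $y_i$. Every $y_i$ must therefore be a prototype, which gives $\Omega(n/\sqrt k)$ prototypes.

Thus PDD loses a factor $\sqrt k$, up to logarithms, both for $\sqrt{2+\sqrt2}<c<2$ and for $\sqrt5<c\le1+\sqrt2$.

## 4 The Prototype Tree Algorithm

This section shows that, on a suitable region, the exact count $k$ can be tested with a constant number of prototypes. Two geometric properties are needed.

*Definition 4.1:* A region $Z$ is *$\kappa$-mixing* if the following holds. Whenever $(x,y)$ is a finitely supported random pair with $y\in Z$ and $\|x-y\|\le1$, and $(x',y')$ is an independent copy,

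$$\Pr[\|x-y'\|\le c]\ge\kappa .$$

A *ladder* of length $L$ is a sequence of pairs $(x_j,y_j)$, $1\le j\le L$, with $\|x_j-y_j\|>c$ for all $j$ and $\|x_i-y_j\|\le1$ for $i<j$.

Ladders are a metric version of the semi-ladders of [11]. The constant $\sqrt2$ below is familiar from farthest neighbor search [12]. For a Euclidean random vector, write $\operatorname{Var}y=\mathbb E\|y-\mathbb Ey\|^2$.

*Lemma 4.2:* In Euclidean space:

1. if $c^2>1+2R+2R^2$, every ball of radius $R$ is $\kappa$-mixing with $\kappa=1-(1+2R+2R^2)/c^2$;
2. if $c>\sqrt2$, the length of a ladder is bounded in terms of $c$.

**Proof.** (Point 1) Since $\operatorname{Var}y\le R^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|x-y'\|^2=\mathbb E\|x-y\|^2+2\,\mathbb E\langle x-y,y-\mathbb Ey\rangle+2\operatorname{Var}y\le1+2R+2R^2.\tag{2}$$

The claim follows from Markov's inequality.

(Point 2) Let $\eta=c-\sqrt2$, and let $\mu_j$ and $v_j$ be the mean and variance of $x_1,\dots,x_j$. For $j<L$, averaging $\|x_i-y_{j+1}\|^2\le1$ over $i\le j$ gives $\|y_{j+1}-\mu_j\|^2+v_j\le1$. Hence $v_j\le1$ and

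$$\|x_{j+1}-\mu_j\|>c-\sqrt{1-v_j}\ge\sqrt{v_j}+\eta .$$

It follows that

$$v_{j+1}=\frac{j}{j+1}v_j+\frac{j}{(j+1)^2}\|x_{j+1}-\mu_j\|^2\ge v_j+\frac{j\eta^2-1}{(j+1)^2}.$$

The sum of these increments diverges, while $v_{L-1}\le1$. So $L$ is bounded. □

The right side of (2) equals $5$ at $R=1$ and $2+\sqrt2$ at $R=1/\sqrt2$. This is the source of both thresholds.

*Lemma 4.3:* Let $Z$ be $\kappa$-mixing and $T\subseteq D$. Suppose that the set $Y$ of points of $Z$ within distance $1$ of $T$ is nonempty. Then some distribution $\pi_{Z,T}$ on $T$ gives mass at least $\kappa$ to $B(y,c)$ for every $y\in Y$.

**Proof.** Only finitely many sets $T\cap B(y,c)$ occur, so $Y$ may be replaced by finitely many representatives. For each of them choose $x(y)\in T\cap B(y,1)$. For any distribution of $y$, mixing says that $x(y)$ is within distance $c$ of an independent copy $y'$ with probability at least $\kappa$. The minimax theorem gives one distribution on $T$ that works against all $y'$. □

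Figure 1 shows the construction. Its parameters are an integer $b$ and a radius $c'\ge c$. The pool in step 2 is a randomized form of the coreset peeling of Agarwal, Har-Peled and Yu [10].

> **Algorithm Tree$(Z)$**
>
> 1. Let $I$ be the objects of $D$ within distance $c$ of every point of $Z$, and let $h=k-|I|$. If $h\le0$, return an accepting leaf.
> 2. Set $T=D\setminus I$ and $G=\emptyset$. Repeat $bh$ times: if some point of $Z$ is within distance $1$ of $T$, draw an object from $\pi_{Z,T}$ and move it from $T$ to the pool $G$.
> 3. If $G$ is empty, return a rejecting leaf. Otherwise store $b^3$ independent uniform samples $z_i$ from $G$.
> 4. For each $z_i$, attach the child Tree$(Z\cap B(z_i,1))$.
>
> **Classifying $y$ at an inner node.** Accept if the fraction of the $z_i$ within distance $c'$ of $y$ is at least $3h/(2|G|)$. Otherwise move to the first child with $\|y-z_i\|\le1$. If there is none, reject.

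Fig. 1. The prototype tree.

The guarantee is stated for a set $C$ of similar queries, as Section 6 requires. Until then only the case $C=\{y\}$, $c'=c$ is used.

*Theorem 4.4:* Suppose that $Z$ is $\kappa$-mixing and that the space has no ladder of length $L$. For a suitable $b=b(\kappa,L)$, the tree has size bounded in terms of $\kappa$ and $L$.

Let $C\subseteq Z$ be such that any object of $D$ within distance $c$ of some point of $C$ is within distance $c'$ of all points of $C$. Then, with probability at least $9/10$:

1. if at least $k$ objects are within distance $1$ of all points of $C$, the tree accepts all of $C$;
2. if fewer than $k$ objects lie in $\bigcup_{y\in C}B(y,c')$, the tree rejects all of $C$.

**Proof.** (Size) Subsets of $Z$ are $\kappa$-mixing, so the construction is well defined. Let $x_1,x_2,\dots$ be the samples labeling a path from the root. Since $x_j$ is outside the set $I$ of the node where it was drawn, the region of that node contains a point $y_j$ with $\|x_j-y_j\|>c$. The region lies in $B(x_i,1)$ for all $i<j$. These pairs form a ladder, so the path has fewer than $L$ edges. There are thus at most $b^{3L}$ node positions. Each stores at most $b^3$ objects and an integer threshold, which can be capped at $b^3+1$.

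For correctness, fix a node position and condition on the draws at its ancestors. A point of $C$ can reach the node only if its region meets $C$, so fix a point $y$ of $C$ in that region. Assume $b\ge4/\kappa$.

(Point 1) It suffices to bound the probability that the node rejects a point of $C$, and one may assume $h>0$. Let $N$ be the objects within distance $1$ of all of $C$, so that $|N\setminus I|\ge h$.

As long as $T$ meets $N$, each round of step 2 draws an object of $B(y,c)$ with conditional probability at least $\kappa$. By the Chernoff bound, $\Pr[\operatorname{Bin}(bh,\kappa)<2h]\le e^{-b\kappa/8}$. So, except with this probability, one of the following holds at the end of step 2.

- The pool contains $N\setminus I$. Since $|G|\le bh$, some $z_i$ belongs to $N$, except with probability at most $(1-1/b)^{b^3}\le e^{-b/2}$. Every point of $C$ at this node is then accepted or moves to a child.
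- The pool contains $2h$ objects of $B(y,c)$. These are within distance $c'$ of all of $C$. Their share of $G$ exceeds the acceptance threshold by at least $h/(2|G|)\ge1/(2b)$. By Hoeffding's inequality, every point of $C$ at this node is accepted, except with probability at most $e^{-b/2}$.

(Point 2) Let $F$ be the objects in $\bigcup_{y'\in C}B(y',c')$. Since $I\subseteq B(y,c)$, one has $I\subseteq F$. Hence $h>0$ and $|F\cap G|<h$. The share of $F$ in $G$ is below the threshold by at least $1/(2b)$. So the node accepts no point of $C$, except with probability at most $e^{-b/2}$.

In either case the total failure probability is at most $2b^{3L}e^{-b\kappa/8}$, which is below $1/10$ for large $b$. □

By the Chernoff bound, for any $M\ge2$ such sets $C$ there are $O(\log M)$ trees whose majority vote is correct on all of them.

**Proof of Theorem 2.3 for $c>\sqrt5$.** A random sample of $\lceil(n/k)\ln 2n\rceil$ objects meets $B(y,1)$ for every inlier $y\in D$ with positive probability. Fix such a sample and call its members *anchors*. For each anchor $z$, Lemma 4.2 and Theorem 4.4 give $O(\log n)$ trees whose majority is correct on $D\cap B(z,1)$. Accept $y$ if it is accepted in at least one anchor ball containing it. This description is $c$-consistent and has size $\tilde O(n/k)$. □

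## 5 The Thinning Algorithm

Storing all inliers gives $S(n,k,c)\le n$, so only the middle upper bound of Theorem 2.3 remains. Throughout this section the space is Euclidean and $c>\sqrt{2+\sqrt2}$. Fix $R>1/\sqrt2$ with $1+2R+2R^2<c^2$. By Lemma 4.2, there are $\kappa>0$ and $L$ such that balls of radius $R$ are $\kappa$-mixing and no ladder has length $L$.

Call $x$ *near* $y$ if $\|x-y\|\le1$, and *ambiguous* for $y$ if $1<\|x-y\|\le c$. For $X\subseteq D$, let $\nu_X(y)$ and $a_X(y)$ count the near and the ambiguous objects of $X$. Put

$$F_X(y)=\nu_X(y)+a_X(y)/2,\qquad a(y)=a_D(y),\qquad\Delta=\sqrt k .$$

Figure 2 shows the algorithm. An inlier with many ambiguous objects tolerates an error in its count, and is recognized from a thinned data set. The remaining inliers are themselves training objects, so few pairs of them are ambiguous. This forces most of them into balls of radius $R$, where prototype trees apply.

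> **Algorithm Thin**
>
> 1. Store a subset $D'$ and a weight $W$ given by Lemma 5.3.
> 2. Choose anchors as in Section 4. For each anchor $z$, let $Y$ be the inliers $y\in D\cap B(z,1)$ with $a(y)<\Delta$, and do the following.
>    - While $|Y|\ge10\Delta$: find a ball $Z$ by Lemma 5.1; store it, together with $O(\log n)$ trees whose majority is correct on $D\cap Z$; remove $Y\cap Z$ from $Y$.
>    - Store the rest of $Y$ as exceptions.
>
> **Classifying $y$.** Accept if $WF_{D'}(y)\ge k+\Delta/4$, or if a stored ball contains $y$ and its trees accept $y$, or if $y$ is an exception. Otherwise reject.

Fig. 2. The thinning algorithm.

Two elementary facts are used below.

**(V)** If $u,v$ are independent and always $\|u-v\|\le1$, then $\operatorname{Var}u+\operatorname{Var}v\le\mathbb E\|u-v\|^2\le1$. So one of the two variances is at most $1/2$.

**(J)** If a relation between two finite sets has density at least $\delta$, then $t$ independent uniform samples from each set are completely related with probability at least $\delta^{t^2}$. This follows from two applications of Jensen's inequality, as in [13].

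### 5.1 Inliers with little ambiguity

*Lemma 5.1:* Let $Y\subseteq D$ lie in a unit ball, with $|Y|\ge10\Delta$ and $a(y)<\Delta$ for all $y\in Y$. Then some ball of radius $R$, centered at the mean of $O(1)$ objects of $Y$, contains $\Omega(|Y|)$ objects of $Y$.

**Proof.** Two independent uniform members of $Y$ have mean squared distance at most $2$. They are ambiguous with probability at most $1/10$. Hence they are near with probability at least $1-2/c^2-1/10>1/4$.

Fix $t\ge2$ with $t/(t-1)\le R\sqrt2$. By (J), two independent random $t$-tuples are completely near with probability at least $4^{-t^2}$. By (V) and symmetry, a random tuple $u_1,\dots,u_t$ has empirical variance at most $1/2$ with probability at least $4^{-t^2}/2$.

In such a tuple some $u_i$ is within distance $1/\sqrt2$ of the mean. Its distance from the mean of the other entries is $t/(t-1)$ times as large, and so is at most $R$. By symmetry,

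$$\Pr\Big[\Big\|u_t-\frac{u_1+\dots+u_{t-1}}{t-1}\Big\|\le R\Big]\ge\frac{4^{-t^2}}{2t}.$$

Some choice of $u_1,\dots,u_{t-1}$ achieves at least this probability. □

### 5.2 Inliers with much ambiguity

Uniform sampling estimates a count of order $k$ within $\sqrt k$ only if it keeps a constant fraction of the data. The geometry allows much more thinning.

For a real matrix $A$, let $\gamma_2(A)$ be the minimum of $\max_y\|u_y\|\cdot\max_x\|v_x\|$ over factorizations $A_{yx}=\langle u_y,v_x\rangle$. This is a norm, and repeating rows or columns does not change it. The following consequence of Banaszczyk's theorem [14] is inequality (2) of Matoušek, Nikolov and Talwar [15]: if $A$ has $N\ge2$ rows, there is a sign vector $\chi$ with

$$\|A\chi\|_\infty=O\big(\gamma_2(A)\sqrt{\log N}\big).\tag{3}$$

The next lemma treats the case with no ambiguous pairs. Its last step uses Ball's Markov type inequality [16] and the known bound on $\gamma_2$ in terms of degeneracy (see [17]).

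*Lemma 5.2:* Let $X,Y$ be finite, with no ambiguous pair in $X\times Y$. Then the $0/1$ matrix $A$ of near pairs satisfies $\gamma_2(A)\le\Gamma$, where $\Gamma$ depends only on $c$.

**Proof.** Delete repeated rows and columns, and regard $A$ as a bipartite graph. Vertices on opposite sides are adjacent as soon as their distance is at most $c$.

(A ball of radius $R$ contains at most $K=(2/\kappa)^L$ vertices of each side.) Let $Y_0$ be the vertices of $Y$ in the ball. Suppose that $Y_j$ is defined and $|Y_j|\ge2$. Let $I$ be the set of common neighbors of $Y_j$. Rows are distinct, so all but at most one $y\in Y_j$ have a neighbor $x(y)\notin I$. Apply mixing to $(x(y),y)$ for a uniform such $y$. It yields $x_{j+1}\notin I$ adjacent to at least $\kappa(|Y_j|-1)\ge\kappa|Y_j|/2$ members of $Y_j$.

Let $Y_{j+1}$ be the neighbors of $x_{j+1}$ in $Y_j$. Since $x_{j+1}\notin I$, there is $y_{j+1}\in Y_j\setminus Y_{j+1}$. The pairs $(x_j,y_j)$ form a ladder, so $|Y_j|\le1$ for some $j<L$. Hence $|Y_0|\le K$. The same argument applies to $X$.

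(There is no $K_{t,t}$, for some constant $t$.) By (V), one side of a $K_{t,t}$ has variance at most $1/2$. By Markov's inequality, at least $t(1-1/(2R^2))$ of its vertices lie within distance $R$ of its mean. For large $t$ this number exceeds $K$.

(Every induced subgraph has bounded minimum degree.) Consider an induced subgraph of minimum degree $g\ge1$. Let $w_0,w_1,w_2,w_3$ be a stationary simple random walk on it, with transition operator $P$. For each coordinate function $\varphi$,

$$\mathbb E(\varphi(w_0)-\varphi(w_j))^2=2\langle\varphi,(1-P^j)\varphi\rangle$$

in the stationary inner product. The operator $P$ is self-adjoint, and $1-\lambda^3\le3(1-\lambda)$ on $[-1,1]$. Summing over the coordinates gives

$$\mathbb E\|w_0-w_3\|^2\le3\,\mathbb E\|w_0-w_1\|^2\le3 .$$

So $w_0$ and $w_3$, which are on opposite sides, are adjacent with probability at least $\delta=1-3/c^2>0$.

Given $w_1$ and $w_2$, the vertices $w_0$ and $w_3$ are independent and uniform in their respective neighborhoods. Hence there are two sets, each of size at least $g$, with edge density at least $\delta$ between them. By (J), $t$ samples from each are completely joined with probability at least $\delta^{t^2}$. As there is no $K_{t,t}$, this requires a repeated sample, which has probability at most $t^2/g$. Therefore $g\le g_0=t^2\delta^{-t^2}$.

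Finally, repeatedly delete a vertex of degree at most $g_0$, and assign its remaining edges to it. This writes $A=A_1+A_2$, with at most $g_0$ ones in each row of $A_1$ and in each column of $A_2$. Factoring each term through an identity matrix gives $\gamma_2(A)\le2\sqrt{g_0}$. □

Ambiguous pairs are now removed by averaging over random subsets. The data set is then halved repeatedly, a standard method that Phillips and Tai [18] combined with $\gamma_2$ for kernel density estimates.

*Lemma 5.3:* There are $D'\subseteq D$ with $|D'|=O((n/\Delta)\log^3n)$ and an integer $W\le\Delta$ such that

$$|WF_{D'}(y)-F_D(y)|\le(a(y)+\Delta)/8\qquad\text{for all }y\in D.$$

**Proof.** (One coloring) Fix $X\subseteq D$. Let $A$ be the matrix of near pairs, with rows $y\in D$ and columns $x\in X$. For a power of two $p\ge2$, consider the rows with $p/2\le a_X(y)+1<p$.

Let $Q$ contain each object of $X$ independently with probability $1/p$. Call a row *clean* if $Q$ has no object ambiguous for it. This happens with probability $q_y=(1-1/p)^{a_X(y)}\ge1/e$. Lemma 5.2 factors the submatrix formed by the clean rows and the columns in $Q$, with $\|u_y^Q\|\le\Gamma$ and $\|v_x^Q\|\le1$. Set all other $u_y^Q$ and $v_x^Q$ to zero.

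If $x$ is near $y$, the events "$x\in Q$" and "$y$ is clean" are independent. Therefore

$$\mathbb E\langle u_y^Q,v_x^Q\rangle=\frac{q_y}{p}A_{yx},\qquad\mathbb E\|u_y^Q\|^2\le\Gamma^2,\qquad\mathbb E\|v_x^Q\|^2\le\frac1p .$$

In the Hilbert space of vector-valued functions of $Q$, the vectors $\sqrt p\,u_y/q_y$ and $\sqrt p\,v_x$ factor these rows of $A$. Their norms are at most $e\Gamma\sqrt{2(a_X(y)+1)}$ and $1$, respectively.

There are $O(\log n)$ values of $p$. So, after row $y$ is divided by $\sqrt{a_X(y)+1}$, the whole matrix has $\gamma_2=O(\log n)$. The matrix of ambiguous pairs, scaled in the same way, has rows of norm at most $1$, and hence $\gamma_2\le1$. Stack the two matrices, apply (3), and let $X'$ be the smaller color class. For some $\Lambda=O(\log^{3/2}n)$ with $\Lambda\ge1$, independent of $X$, and for all $y\in D$,

$$|2\nu_{X'}(y)-\nu_X(y)|,\ \ |2a_{X'}(y)-a_X(y)|\ \le\ \Lambda\sqrt{a_X(y)+1}.\tag{4}$$

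(Iteration) Put $X_0=D$ and $X_{i+1}=X_i'$. Let $j$ be the largest nonnegative integer with $2^j\le\Delta/(42\Lambda)^2$, or $j=0$ if there is none. Fix $y$ and write $a=a(y)$. The claim is that, for $i\le j$, both $2^i\nu_{X_i}(y)$ and $2^ia_{X_i}(y)$ are within $(a+\Delta)/12$ of their initial values.

While the claim holds, $2^i(a_{X_i}(y)+1)\le2(a+\Delta)$. By (4), the next step changes either quantity by at most $\Lambda2^{i/2}\sqrt{2(a+\Delta)}$. For $j\ge1$, these bounds, summed over $i<j$, total at most

$$\frac{\Lambda\,2^{j/2}\sqrt{2(a+\Delta)}}{\sqrt2-1}\le\frac{2+\sqrt2}{42}\sqrt{\Delta(a+\Delta)}\le\frac{a+\Delta}{12}.$$

The claim follows by induction. Take $D'=X_j$ and $W=2^j$. The error in $F$ is at most $\frac32\cdot\frac{a+\Delta}{12}=\frac{a+\Delta}8$, and $|D'|\le n/2^j=O(n\Lambda^2/\Delta)$. □

### 5.3 Analysis of the thinning algorithm

*Theorem 5.4:* Algorithm Thin returns a $c$-consistent description of size $\tilde O(n/\sqrt k)$.

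**Proof.** Let $y\in D$ be a $c$-outlier. Then $F_D(y)<k-a(y)/2$, and Lemma 5.3 gives $WF_{D'}(y)<k+\Delta/8$. No stored ball accepts $y$, and $y$ is not an exception. So $y$ is rejected.

Let $y\in D$ be an inlier. If $a(y)\ge\Delta$, then

$$WF_{D'}(y)\ge k+\frac{a(y)}2-\frac{a(y)}4\ge k+\frac\Delta4 .$$

Otherwise $y$ belongs to the set $Y$ of some anchor. It then lies in a stored ball, whose trees accept it, or it is an exception.

By Lemma 5.1, each anchor contributes $O(\log n)$ balls, and it contributes fewer than $10\Delta$ exceptions. Each ball and its trees have size $\tilde O(1)$. The total is $\tilde O(n/\Delta+n\Delta/k)=\tilde O(n/\sqrt k)$. □

This completes the proof of Theorem 2.3.

## 6 Unseen Objects and General Norms

The next lemma shows that, in a normed space, excluding large spiders gives both hypotheses of Theorem 4.4. It uses a theorem of Kottman [19]. Call a Banach space *P-convex* if, for some $m$ and $\delta>0$, any $m$ points of its unit ball include two at distance at most $2-\delta$. Kottman proved that every P-convex space is reflexive.

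A Banach space is P-convex exactly when $\sigma<3$. Indeed, the points $y_i$ of a spider of spread $s$ are more than $s-1$ apart. Conversely, points $y_i$ of the unit ball that are more than $2-\delta$ apart give, with $x_i=2y_i$, a spider of spread $3-2\delta$.

*Lemma 6.1:* If $c>\sigma(\mathcal X)$, the unit balls of $\mathcal X$ are $\kappa$-mixing for some $\kappa>0$, and its ladders have bounded length.

**Proof.** (Mixing) For some $m$ there is no spider with $m$ legs and spread $c$. Among $m$ independent copies of $(x,y)$, some $i\ne j$ therefore satisfy $\|x_i-y_j\|\le c$. The union bound gives $\kappa=1/m^2$.

(Ladders) In a ladder of length three, the path $x_2,y_3,x_1,y_2$ shows that $c<3$. So assume $c<3$, and suppose that there are arbitrarily long ladders. Translate each so that $x_1=0$, and discard its first and last pairs. An ultrapower of $\mathcal X$ then contains infinite sequences with

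$$\|y_j\|\le1,\qquad\|x_j-y_j\|\ge c,\qquad\|x_i-y_j\|\le1\quad(i<j).$$

The ultrapower is a Banach space whose finite-dimensional subspaces embed in $\mathcal X$ with distortion arbitrarily close to $1$ [20]. Its constant $\sigma$ is thus at most $\sigma(\mathcal X)<3$, and it is reflexive.

Choose functionals $f_j$ of norm one with $f_j(y_j-x_j)\ge c$. Pass to a subsequence on which $y_j\to y$ and $f_j\to f$ weakly. Weak lower semicontinuity of the norm gives $\|y-x_j\|\le1$.

Fix $0<\delta<c-\sigma(\mathcal X)$. Select a further subsequence, taking each new index $j$ so large that, for all previously selected $l$,

$$|f(y_j-y)|\le\delta/2,\qquad|f_l(y_j-y)|\le\delta,\qquad|(f_j-f)(y_l-y)|\le\delta/2 .$$

Then $|f_j(y_l-y)|\le\delta$ for all selected $j\ne l$. Put $x_j'=y_j+y-x_j$. One has $\|x'_j-y_j\|\le1$ and

$$\|x'_j-y_l\|\ge f_j(y_j-x_j)+f_j(y-y_l)\ge c-\delta>\sigma(\mathcal X)\qquad(j\ne l).$$

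This gives arbitrarily large spiders of a fixed spread above $\sigma(\mathcal X)$, a contradiction. □

**Proof of the upper bounds in Theorem 2.5.** Choose $c_0<c_1<c$, with $c_0>\sigma(\mathcal X)$ for Point 1 and $c_0>\sqrt5$ for Point 3. Choose $q>1$ with $c_0q^3\le c_1$ and $c_1q^2\le c$.

(Reduction to balls) Store a set of anchors. With each anchor $z$ store its $k$-th nearest neighbor, which determines $\rho=r_k(z)$. If $\rho>0$, consider the $O(1)$ radii $\theta=\rho q^j$, $j\in\mathbb Z$, in the interval $[\rho/(1+q),\,q^2\rho/(q-1)]$. For each of them store a classifier on $B(z,\theta)$, for radius $\theta$ and slack $c_1$.

Given $y$, take its nearest anchor $z$. Return the minimum of $\|y-z\|+\rho$ and of the values $c_1\theta$ for which $y\in B(z,\theta)$ is accepted.

Let $r=r_k(y)$. Suppose that $\|y-z\|\le qr$ and that the classifiers consulted are correct at $y$. Every candidate value is then at least $r$. For the upper estimate there are two cases.

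- If $\rho\le(q-1)r$, the first candidate is at most $(2q-1)r\le cr$.
- Otherwise $\rho/(1+q)\le r<\rho/(q-1)$, so some stored $\theta$ lies in $[qr,q^2r]$. Its ball contains $y$, its classifier accepts $y$, and $c_1\theta\le cr$.

(Point 1) Draw $\lceil3n/k\rceil$ random anchors. One of them lies in $B(y,r)$ with probability at least $1-e^{-3}$. By Lemma 6.1 and Theorem 4.4, majorities of constantly many trees make all the classifiers consulted correct with probability at least $9/10$. The overall success probability exceeds $2/3$.

(Point 3) By the terminal embedding theorem of Narayanan and Nelson [21], there is a map $\phi$ into $\mathbb R^\ell$, with $\ell=O(\log n)$ for fixed $q$, such that

$$\|x-y\|\le\|\phi(x)-\phi(y)\|\le q\|x-y\|$$

for every $x\in D$ and every point $y$ of the space. The map is used only in the analysis. Put $E(y,t)=\{x\in D:\|\phi(x)-\phi(y)\|\le t\}$, so that

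$$D\cap B(y,t/q)\subseteq E(y,t)\subseteq B(y,t).\tag{5}$$

Balls of $\mathbb R^\ell$ have VC-dimension $\ell+1$, so there are at most $M=(n+1)^{\ell+1}$ such sets. By random sampling, some $O((n/k)\log M)$ anchors meet all those of size at least $k$. Applied to $E(y,qr)$, this gives $\|y-z\|\le qr$ for every $y$.

For a classifier on $B(z,\theta)$, scale so that $\theta=1$. Partition the ball into at most $M^3$ classes $C$ according to the three sets $E(y,q)$, $E(y,c_0q^2)$ and $E(y,c_0q^3)$. Apply Lemma 4.2 and Theorem 4.4 with the radii $1,c,c'$ replaced by $q,\,c_0q,\,c_0q^2$. By (5):

- An object within distance $c_0q$ of one point of $C$ is in the second set, so it is within distance $c_0q^2$ of all of $C$.
- If $C$ contains an inlier, the first set has at least $k$ objects, each within distance $q$ of all of $C$.
- If $C$ contains a $c_1$-outlier, the third set has fewer than $k$ objects. It includes every object within distance $c_0q^2$ of a point of $C$.

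A majority of $O(\log M)=O(\log^2n)$ suitable trees is therefore correct on the whole ball. The total size is $\tilde O(n/k)$. □

Several values of $\sigma$ follow directly. In a fixed finite-dimensional space, compactness gives $\sigma=1$, in agreement with [7]. For $\ell_2$, (1) gives $\sigma\ge\sqrt5$, and (2) applied to a uniformly chosen leg gives $(1-1/m)s^2\le5$. Hence $\sigma(\ell_2)=\sqrt5$. By Dvoretzky's theorem, every infinite-dimensional space has $\sigma\ge\sqrt5$. The spaces $\ell_1$ and $\ell_\infty$ are not P-convex and have $\sigma=3$.

## 7 Discussion and Conclusions

The size to which the Euclidean nearest neighbor one-class rule can be condensed has been determined, up to logarithmic factors, for every fixed slack. The decrease with $k$ observed in [1] can be guaranteed independently of the dimension exactly when $c>\sqrt{2+\sqrt2}$. Between this value and $\sqrt5$, agreeing with the rule on the training set is cheaper, by a factor of about $\sqrt k$, than agreeing with it everywhere.

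For fixed $c$, the descriptions of Theorem 2.3 can be found in randomized polynomial time. Each region is replaced by its intersection with $D$, Lemma 4.3 becomes a linear program, and the colorings in (3) are computed by semidefinite programming and the Gram–Schmidt walk [22]. The constants are very large, however, and no practical advantage over the algorithms of [1] is claimed. The lower bounds concern worst-case data and use the exact value of $k$.

Two questions remain open. The first is whether the logarithmic factors can be removed. The second is whether the training-set problem has a similar classification in other normed spaces, such as $\ell_1$, since the proof of Lemma 5.2 depends on Euclidean geometry.
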